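# Invertibility of Total Generalized Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an image can be recovered from its total generalized variation (TGV) denoising. On a bounded Lipschitz domain in the plane, for every order $k\ge2$ and all positive weights, we find a nonempty open set of $L^2$ data for which it can. The datum is given by an explicit formula in terms of the denoised image, and the recovery is Hölder stable in the dual norm of $H^1$ under an a priori $L^2$ bound. In dimension $d\ge3$ the formula and the uniqueness hold among $L^d$ data. If the higher-order weights are large, the open set contains all sufficiently small perturbations of a generic $W^{1,1}$ image in the plane, provided the regularization parameter is small. For $k=2$ and large second-order weight, the effect is due to the symmetrization in the definition of TGV. In that regime the nonsymmetric variant and infimal convolution, like total variation, map an infinite-dimensional set of planar data to each of their outputs.

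**Key words.** total generalized variation, image denoising, subdifferential, symmetrized gradient, Heisenberg group, conditional stability

**AMS subject classifications.** 49J52, 49N45, 49Q20, 68U10

## 1. Introduction.

Variational denoising replaces an image $f\in L^2(\Omega)$ by the solution of

$$\min_u\ \frac12\|u-f\|_2^2+\lambda\mathcal R(u),\tag{1.1}$$

where $\mathcal R$ is a convex regularizer and $\lambda>0$. The data that lead to a given solution $u$ form the set $u+\lambda\partial\mathcal R(u)$. The size of this set measures how much information the method discards. For the total variation [ROF], solutions have flat zones [J, CDPP], and the datum can be altered in such a zone without any effect on the result.

The total generalized variation of Bredies, Kunisch, and Pock [BKP] is

$$\mathrm{TGV}^k_\alpha(u)=\sup\Big\{\int_\Omega u\operatorname{div}^kv\,\mathrm dx\ \Big|\ v\in\mathcal C^k_{\rm c}(\Omega,\mathrm{Sym}^k(\mathbb R^d)),\ \|\operatorname{div}^lv\|_\infty\le\alpha_l,\ l=0,\dots,k-1\Big\}.\tag{1.2}$$

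Let $S_\lambda f$ denote the solution of (1.1) for this regularizer. Since (1.2) is again a nonsmooth seminorm of $L^1$ type, one might expect that polynomial zones replace the flat ones and that information is always lost. In this paper we ask whether $S_\lambda f$ can determine $f$, and we show that it does so on open sets of data.

To state the results, we write TGV as a minimum over vector fields $w$ of $\alpha_{k-1}|Du-w|(\Omega)$ plus a penalty on $w$. The penalty vanishes on a finite-dimensional space $\mathcal N$ of polynomial fields. This space contains the infinitesimal rotations, which are not gradients. Let $\mathcal T_\lambda$ be the set of data $f$ for which the minimum at $u=S_\lambda f$ is attained by some $w\in\mathcal N$ that is not a gradient. For $d,k\ge2$ and a bounded Lipschitz domain $\Omega$, we prove the following.

1. Each $f\in\mathcal T_\lambda\cap L^d(\Omega)$ is the only $L^d$ datum with output $S_\lambda f$, and it is recovered by an explicit formula (Theorem 3.1 and Corollary 3.2).

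2. If $d=2$, $f\in\mathcal T_\lambda$, and $f'$ ranges over a bounded subset of $L^2(\Omega)$, then
$$\|f-f'\|_{H^1(\Omega)^*}\le C\|S_\lambda f-S_\lambda f'\|_2^{\gamma_k}.$$
Here $\gamma_2=1/8$, $\gamma_k=1/(6k)$ for $k\ge3$, and $C$ depends on $f$ and on the bounded set (Theorem 3.6).

3. For all weights and all $\lambda$, the set $\mathcal T_\lambda$ has nonempty interior in $L^2(\Omega)$. A Baire-generic $f\in L^d(\Omega)$ lies in this interior for arbitrarily small values of $\lambda$ (Theorem 4.2).

4. Let $\alpha_0,\dots,\alpha_{k-2}$ be large compared with $\alpha_{k-1}$. Then $f\in\mathcal T_\lambda$ whenever $\lambda$ and $\|f-f_0\|_2^2/\lambda$ are small, provided the clean image $f_0\in\mathrm{BV}\cap L^2$ satisfies a condition that is open in $\mathrm{BV}$ and dense in $W^{1,1}$ (Theorem 4.3).

5. Let $k=2$ and let $\alpha_0/\alpha_1$ be large. Then $\mathcal T_\lambda\cap L^d$ is exactly the set of data that are determined within $L^d$ by their output. For total variation, for the nonsymmetric variant of TGV from [BKP, Remark 3.10], and for the infimal convolution of [CL], no $L^d$ datum is so determined (Theorem 4.6).

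The closest earlier work on TGV is that of Papafitsoros and Valkonen [PV]. They showed that for $k=2$ and large $\alpha_0/\alpha_1$ the optimal field is a rigid displacement, and they described the model as total variation up to an affine correction. Statement 5 shows that the rotational part of this correction decides whether the model is invertible. Other structural results in several dimensions concern jump sets [V, CŁ] and boundedness [BIM]. We are not aware of an earlier result on the injectivity of $S_\lambda$.

For a planar rotation $w$, the quantity $|Du-w|(\Omega)$ is, up to normalization, the area of the graph of $u$ in the Heisenberg group. In that setting Cheng, Hwang, and Yang [CHY] used the nonvanishing curl to prove uniqueness of minimizers; see also [PSTV]. Stability of minimizers is studied by means of a dual vector field in [MO]. These results lead from the data to the minimizer, and we need the opposite direction.

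The difficulty is that the optimality conditions prescribe the dual field only where $Du-w$ has mass. A nonzero curl does not prevent the gradient of a function, even a $\mathcal C^1$ function, from agreeing with $w$ on a set of positive measure [Al, Ba]. We identify the dual field Lebesgue almost everywhere by a blow-up at its Lebesgue points, a device used for total variation in [CGN]. The stability proof follows flow lines of a rotated gradient, in the spirit of Smirnov's decomposition [Sm].

The paper is organized as follows. Section 2 collects the optimality conditions. Section 3 contains the reconstruction formula and the stability estimate. Section 4 constructs open sets of recoverable data and has a subsection on the case $k=2$.

## 2. Optimal fields and certificates.

Throughout, $d,k\ge2$, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, and $\alpha_0,\dots,\alpha_{k-1}>0$. We abbreviate $a=\lambda\alpha_{k-1}$. For $u\in\mathrm{BV}(\Omega)$, the density of the absolutely continuous part of $Du$ is $\nabla u$. Standard facts on BV can be found in [AFP]. The symmetrized derivative is denoted by $\mathcal E$, and $\mathrm{BD}(\Omega,\mathrm{Sym}^l)$ is the space of integrable symmetric $l$-tensor fields $w$ for which $\mathcal Ew$ is a finite measure.

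For $w\in L^1(\Omega,\mathbb R^d)$ let

$$Q(w)=\inf\Big\{\sum_{l=2}^k\frac{\alpha_{k-l}}{\alpha_{k-1}}|\mathcal Ew_{l-1}-w_l|(\Omega)\ \Big|\ w_l\in\mathrm{BD}(\Omega,\mathrm{Sym}^l),\ w_1=w,\ w_k=0\Big\},$$

with $\inf\emptyset=\infty$. By [BH], an integrable $u$ has finite TGV exactly when $u\in\mathrm{BV}(\Omega)$, and then

$$\mathrm{TGV}^k_\alpha(u)=\alpha_{k-1}\min_w\big(|Du-w|(\Omega)+Q(w)\big).\tag{2.1}$$

We call a minimizer in (2.1) an *optimal field* for $u$. This notion depends only on $u$ and the weights.

Let $\mathcal N$ be the space of vector fields with $\mathcal E^{k-1}w=0$, that is, with $\partial_\theta^{k-1}(w\cdot\theta)=0$ for all $\theta\in\mathbb R^d$. Differentiating this identity with respect to $\theta$ and then applying $\partial_\theta$ gives $\partial_\theta^kw=0$. Thus $\mathcal N$ consists of polynomial fields of degree less than $k$. It contains $x\mapsto Ax$ for every skew-symmetric matrix $A$, and $Q$ is invariant under addition of elements of $\mathcal N$.

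**Definition 2.1.** *A field $w\in\mathcal N$ is* twisted *if $\nabla w-\nabla w^{\rm T}$ is not identically zero. The set $\mathcal T_\lambda$ consists of those $f\in L^2(\Omega)$ for which $S_\lambda f$ has a twisted optimal field $w\in\mathcal N$.*

The twisted fields form an open subset of $\mathcal N$. Since they are polynomial, their gradients are nonsymmetric almost everywhere.

The spaces $\mathrm{BD}(\Omega,\mathrm{Sym}^l)$ embed compactly into $L^1$ [Br]. We may therefore apply the Peetre–Tartar lemma to the operator $(w_1,\dots,w_{k-1})\mapsto(\mathcal Ew_{l-1}-w_l)_{l=2}^k$. This gives a constant $C_0=C_0(\Omega,k)$ such that

$$\min_{n\in\mathcal N}\big(\|w-n\|_1+|\mathcal E(w-n)|(\Omega)\big)\le\frac{C_0\,\alpha_{k-1}}{\min_{l\le k-2}\alpha_l}\,Q(w).\tag{2.2}$$

We enlarge $C_0$, if necessary, so that also $\min_{p\in\mathbb R^d}\|w-p\|_1\le C_0|Dw|(\Omega)$ for $w\in\mathrm{BV}(\Omega,\mathbb R^d)$. By *large higher-order weights* we mean

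$$\min_{l\le k-2}\alpha_l>C_0\,\alpha_{k-1}.\tag{2.3}$$

This condition is assumed only where stated. By (2.2) and the triangle inequality, it forces all optimal fields to lie in $\mathcal N$, as observed for $k=2$ in [PV].

For $z\in L^\infty(\Omega,\mathbb R^d)$ with $z\perp\mathcal N$ in $L^2$, put

$$\|z\|_*=\sup\Big\{\int_\Omega z\cdot w\,\mathrm dx\ \Big|\ Q(w)\le1\Big\}.$$

By (2.2), the supremum can be taken over a relatively compact subset of $L^1$. Hence

$$z_n\perp\mathcal N,\quad z_n\overset{*}{\rightharpoonup}0\ \text{ in }L^\infty\quad\Longrightarrow\quad\|z_n\|_*\to0.\tag{2.4}$$

Under (2.3) we have $\|z\|_*<1$ whenever $z\perp\mathcal N$ and $\|z\|_\infty\le1$.

Let $\mathcal Z$ be the set of vector fields $z$ with $\|z\|_\infty\le1$, $\operatorname{div}z\in L^2(\Omega)$, and vanishing normal trace. For $z\in\mathcal Z$ and $u\in\mathrm{BV}\cap L^2$, Anzellotti's pairing is the distribution

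$$\langle(z,Du),\varphi\rangle=-\int_\Omega u\operatorname{div}(\varphi z)\,\mathrm dx.$$

It is a measure with $|(z,Du)|\le|Du|$, absolutely continuous part $z\cdot\nabla u$, and total mass $-\int_\Omega u\operatorname{div}z\,\mathrm dx$ [An]. Consequently, for $w\in L^1(\Omega,\mathbb R^d)$,

$$\Delta(z;u,w)=|Du-w|-(z,Du)+z\cdot w\,\mathrm dx$$

is a nonnegative measure. Its absolutely continuous part is $|\nabla u-w|-z\cdot(\nabla u-w)$, and

$$\Delta(z;u,w)(\Omega)=|Du-w|(\Omega)+\int_\Omega(u\operatorname{div}z+z\cdot w)\,\mathrm dx.\tag{2.5}$$

It is unchanged when $(u,w)$ is replaced by $(u-\ell,w-\nabla\ell)$ with $\ell$ affine.

In the next lemma, $q$ is either $Q$ or the indicator functional $I_{\mathcal W}$ of a subspace $\mathcal W\subset\mathcal N$, and

$$J_f(u,w)=a|Du-w|(\Omega)+a\,q(w)+\tfrac12\|u-f\|_2^2,\qquad u\in\mathrm{BV}\cap L^2,\ w\in L^1.$$

For $q=Q$, the minimizers are the pairs consisting of $S_\lambda f$ and one of its optimal fields.

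**Lemma 2.2.** *The pair $(u,w)$ minimizes $J_f$ if and only if there is $z\in\mathcal Z$ such that*

$$a\operatorname{div}z=u-f,\quad\Delta(z;u,w)=0,\quad\int_\Omega z\cdot w=q(w),\quad\int_\Omega z\cdot w'\le q(w')\ \text{ for all }w'.\tag{2.6}$$

*Such a $z$ is called a* certificate. *It satisfies, for all $(u',w')$,*

$$J_f(u',w')-J_f(u,w)=a\Delta(z;u',w')(\Omega)+a\Big(q(w')-\int_\Omega z\cdot w'\Big)+\tfrac12\|u'-u\|_2^2.\tag{2.7}$$

*Proof.* If $a\operatorname{div}z=u-f$, then by (2.5) the right-hand side of (2.7) equals $J_f(u',w')-\frac12\|f\|_2^2+\frac12\|u\|_2^2$. Under (2.6) it is nonnegative and vanishes at $(u,w)$. This proves (2.7) and the sufficiency.

Conversely, let $(u,w)$ be a minimizer. The function

$$\psi\mapsto\inf_{u',w'}\Big(a|Du'-w'-\psi|(\Omega)+a\,q(w')+\tfrac12\|u'-f\|_2^2\Big)$$

is convex and $a$-Lipschitz on $L^1(\Omega,\mathbb R^d)$. It has a subgradient $-az$ at $0$, with $\|z\|_\infty\le1$. Thus $(u,w,0)$ minimizes the expression in parentheses plus $a\int z\cdot\psi$ over all triples $(u',w',\psi)$. We use three families of competitors.

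Differentiation at $s=0$ along $(u+s\chi,w,s\nabla\chi)$, with $\chi\in\mathcal C^\infty(\overline\Omega)$, gives $z\in\mathcal Z$ and $a\operatorname{div}z=u-f$. Differentiation along $((1+s)u,w,sw)$ shows that (2.5) vanishes. Finally, the triples $(u,w',w-w')$ show that $w$ minimizes $q(w')-\int z\cdot w'$, and by homogeneity the minimum is zero. ∎

## 3. Inversion of the denoising map.

### 3.1. A reconstruction formula.

Every optimal field $w$ belongs to $\mathrm{BD}(\Omega)$. By [ACD, Theorem 7.4], for almost every $x$ there is a matrix $\nabla w(x)$ with

$$\int_{B_r(x)}|w(y)-w(x)-\nabla w(x)(y-x)|\,\mathrm dy=o(r^{d+1}).\tag{3.1}$$

The following theorem holds for all weights and does not require $w\in\mathcal N$.

**Theorem 3.1.** *Let $f\in L^d(\Omega)$ and $u=S_\lambda f$. Let $w$ be an optimal field for $u$, let $z$ be a certificate, and put $\mu=Du-w$. At almost every $x$ where $\nabla w(x)$ is not symmetric, the limit*

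$$\nu(x)=\lim_{r\to0}\frac{\int_\Omega\max(r,|y-x|)^{-d-2}\,\mathrm d\mu(y)}{\int_\Omega\max(r,|y-x|)^{-d-2}\,\mathrm d|\mu|(y)}\tag{3.2}$$

*exists, is a unit vector, and equals $z(x)$.*

*Proof.* Let $x$ be a Lebesgue point of $u$ and $z$ at which (3.1) holds with a nonsymmetric matrix $A=\nabla w(x)$. Translate so that $x=0$, and write

$$z_0=z(0),\qquad W=w-w(0),\qquad m(r)=|\mu|(B_r\cap\Omega),\qquad e(r)=(|\mu|-z_0\cdot\mu)(B_r\cap\Omega).$$

Constants in this proof may depend on $x$.

We first bound $m$ from below. Let $A'\neq0$ be the skew-symmetric part of $A$, and fix a nonnegative, nonzero $\eta\in\mathcal C_{\rm c}^\infty(]0,1[)$. The field $\zeta(y)=\eta(|y|/r)A'y$ is supported in $B_r$, has mean zero, and is divergence free. By (3.1),

$$\int\zeta\cdot\mathrm d\mu=-\int\zeta\cdot W\,\mathrm dy=-c_\eta|A'|^2r^{d+2}+o(r^{d+2}),\qquad c_\eta>0.$$

Since $|\zeta|\le Cr$, we obtain

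$$m(r)\ge c\,r^{d+1}\quad\text{for all small }r.\tag{3.3}$$

Next we bound $e$ from above. Let $c_r$ be the mean of $u$ over $B_r$, and put $\ell_r(y)=c_r+w(0)\cdot y$ and $U=u-\ell_r$. Then $\mu=DU-W$, and $\|W\|_{L^1(B_r)}\le Cr^{d+1}$. The Sobolev–Poincaré inequality and (3.3) give

$$\|U\|_{L^{d/(d-1)}(B_r)}\le C|DU|(B_r)\le C\,m(r).\tag{3.4}$$

Choose $\varphi\in\mathcal C_{\rm c}^\infty(B_r)$ with $0\le\varphi\le1$, $\varphi=1$ on $B_{r/2}$, and $|\nabla\varphi|\le C/r$. Testing $\Delta(z;U,W)=0$ with $\varphi$ yields

$$\int\varphi\,\mathrm d|\mu|=-\int z\cdot(U\nabla\varphi+\varphi W)\,\mathrm dy+\frac1a\int\varphi\,U(f-u)\,\mathrm dy.$$

For the constant vector $z_0$, integration by parts gives

$$\int\varphi\,z_0\cdot\mathrm d\mu=-\int z_0\cdot(U\nabla\varphi+\varphi W)\,\mathrm dy.$$

We subtract these identities and use $U(f-u)=U(f-\ell_r)-U^2\le|U||f-\ell_r|$. By Hölder's inequality and (3.4),

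$$e(r/2)\le C\Big(\frac1r\|z-z_0\|_{L^d(B_r)}+\frac1a\|f-\ell_r\|_{L^d(B_r)}\Big)m(r)+\int_{B_r}|z-z_0||W|\,\mathrm dy.$$

The first term in parentheses tends to zero because $z$ is bounded and $0$ is a Lebesgue point. The second tends to zero because $f\in L^d$ and $c_r$ is bounded. The last integral is $o(r^{d+1})$ by (3.1) and the Lebesgue point property. In view of (3.3),

$$e(r/2)=o(m(r)).\tag{3.5}$$

It remains to average over the radii. Let $K_r(y)=\max(r,|y|)^{-d-2}$. By Fubini's theorem,

$$M(r):=\int_\Omega K_r\,\mathrm d|\mu|=(d+2)\int_r^\infty\frac{m(s)}{s^{d+3}}\,\mathrm ds,$$

and $M(r)\to\infty$ as $r\to0$ by (3.3). For each $\varepsilon>0$, (3.5) gives $e(s)\le\varepsilon m(2s)$ for small $s$. Hence

$$0\le M(r)-z_0\cdot\int_\Omega K_r\,\mathrm d\mu=(d+2)\int_r^\infty\frac{e(s)}{s^{d+3}}\,\mathrm ds\le2^{d+2}\varepsilon M(r)+C_\varepsilon.$$

The quotient $\nu_r$ in (3.2) therefore satisfies $z_0\cdot\nu_r\to1$. Both vectors have length at most one, so $|z_0|=1$ and $\nu_r\to z_0$. ∎

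**Corollary 3.2.** *In the situation of Theorem 3.1, suppose that $\nabla w$ is nonsymmetric almost everywhere in an open set $O\subset\Omega$. Then*

$$f=u-\lambda\alpha_{k-1}\operatorname{div}\nu\quad\text{in }O,\tag{3.6}$$

*and every $f'\in L^d(\Omega)$ with $S_\lambda f'=u$ agrees with $f$ almost everywhere in $O$. In particular, if $f\in\mathcal T_\lambda\cap L^d(\Omega)$, then $f$ is the only element of $L^d(\Omega)$ with output $u$.*

*Proof.* Formula (3.6) follows from Theorem 3.1 and (2.6). The pair $(u,w)$ also minimizes $J_{f'}$, and $\nu$ depends only on this pair. So (3.6) holds for $f'$ as well. ∎

**Remark 3.3.** For $d=2$ and $f\in\mathcal T_\lambda$, the corollary says that the $L^2$-subdifferential of $\mathrm{TGV}^k_\alpha$ at $S_\lambda f$ has exactly one element. Some restriction on $f$ is needed, since $S_\lambda(\lambda\operatorname{div}^kv)=0$ for every $v$ admissible in (1.2).

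Irregular noise therefore leaves a trace everywhere in the output.

**Proposition 3.4.** *Let $f\in\mathcal T_\lambda$, let $u=S_\lambda f$, and let $O\subset\Omega$ be open.*

1. *If $u\in\mathcal C^2(O)$, then $f$ has a continuous representative on a dense open subset of $O$.*
2. *If $k=2$ and $u$ is affine on $O$, then $f=u$ almost everywhere in $O$.*

*Proof.* Let $w\in\mathcal N$ be a twisted optimal field and put $\xi=\nabla u-w$ on $O$. The open set $\{\xi\ne0\}$ is dense in $O$, because $w$ is not a gradient on any ball. On this set $\Delta(z;u,w)=0$ gives $z=\xi/|\xi|$, so that $f=u-a\operatorname{div}(\xi/|\xi|)$. This proves statement 1.

In statement 2 we have $\xi(x)=Ax+p$ with $A\neq0$ skew-symmetric. The zero set of $\xi$ is null, and off this set

$$\operatorname{div}\frac{\xi}{|\xi|}=\frac{\operatorname{tr}A}{|\xi|}-\frac{\xi\cdot A\xi}{|\xi|^3}=0.\tag{3.7}$$

Hence $f=u$ almost everywhere in $O$. ∎

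### 3.2. Stability in two dimensions.

In this subsection $d=2$ and $\operatorname{curl}w=\partial_1w_2-\partial_2w_1$. We write $\xi^\perp=(-\xi_2,\xi_1)$, so that $\operatorname{div}\xi^\perp=-\operatorname{curl}\xi$ and $\operatorname{curl}\xi^\perp=\operatorname{div}\xi$.

The idea is that $(Du-w)^\perp$ has divergence $\operatorname{curl}w$. Where this is positive, almost every point emits a flow line of definite length. Any approximate certificate must be nearly normal to these lines, and this determines it up to a small error.

**Lemma 3.5.** *Let $u\in\mathrm{BV}(\Omega)$, $w\in\mathcal C^1(\overline\Omega,\mathbb R^2)$, and $\omega,\varepsilon>0$. Let $O\subset\Omega$ be open, with $\operatorname{curl}w\ge\omega$ throughout $O$ or $\operatorname{curl}w\le-\omega$ throughout $O$. Suppose that $z^1,z^2\in\mathcal Z$ satisfy*

$$\Delta(z^j;u,w)(\Omega)\le\varepsilon,\qquad\|\operatorname{div}z^j\|_2\le M,\qquad j=1,2.$$

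*For $0<r\le t$ and $G=\{x\in O\mid\operatorname{dist}(x,\partial O)>2t\}$, we have*

$$\|z^1-z^2\|_{L^2(O)}^2\le C\Theta,\qquad\Theta=|O\setminus G|+\frac rt+\frac{Mt^2}{r}+\frac{\varepsilon}{\omega r},$$

*where $C$ depends only on $|\Omega|$.*

*Proof.* After changing the signs of $u,w,z^j$ we may assume $\operatorname{curl}w\ge\omega$. Let $O'=\{x\in O\mid\operatorname{dist}(x,\partial O)>t\}$. A subscript $\rho<t/2$ denotes mollification at radius $\rho$. On a neighborhood of $\overline{O'}$ define

$$b=(\nabla u_\rho-w_\rho)^\perp,\qquad\tau^j=(z^j_\rho)^\perp,\qquad F^j=|b|-\tau^j\cdot b\ge0.$$

There we have $\operatorname{div}b\ge\omega$ and $|\tau^j|\le1$, and moreover $\|\operatorname{curl}\tau^j\|_{L^2(O')}\le M$.

Take $\chi\in\mathcal C^\infty_{\rm c}(O)$ with $0\le\chi\le1$ and $\chi=1$ on $O'$. For small $\rho$,

$$\int_{O'}F^j\,\mathrm dx\le\int\chi\,|Du-w|_\rho\,\mathrm dx+\int\big(u_\rho\operatorname{div}(\chi z^j_\rho)+\chi z^j_\rho\cdot w_\rho\big)\,\mathrm dx.$$

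The right-hand side converges to $\int\chi\,\mathrm d\Delta(z^j;u,w)\le\varepsilon$. We take $\rho$ so small that $\int_{O'}F^j\le2\varepsilon$ for both $j$.

*Flow lines.* Let $X_s$ be the flow of $b$. For $x\in G$ let $T(x)\in\,]0,\infty]$ be the first time at which $|X_s(x)-x|=t$. On the open set $G_s=\{x\in G\mid T(x)>s\}$, the map $X_s$ is injective, takes values in $O'$, and has Jacobian at least $e^{\omega s}$. Thus $|G_s|\le e^{-\omega s}|\Omega|$, and $T$ is finite almost everywhere. Write

$$X_{T(x)}(x)=x+t\,\theta(x),\qquad\delta^j(x)=\int_0^{T(x)}F^j(X_s(x))\,\mathrm ds.$$

The unit vector $\theta(x)$ does not depend on $j$. The Jacobian bound gives

$$\int_G\delta^j\,\mathrm dx=\int_0^\infty\!\!\int_{G_s}F^j(X_s(x))\,\mathrm dx\,\mathrm ds\le\int_0^\infty e^{-\omega s}\,\mathrm ds\int_{O'}F^j\,\mathrm dx\le\frac{2\varepsilon}{\omega}.\tag{3.8}$$

*A one-sided estimate.* Fix $j$ and omit it from the notation. Put $\kappa(x)=\|\operatorname{curl}\tau\|_{L^2(B_t(x))}$. We claim that for almost every $x\in G$ and all $|h|\le r$,

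$$\int_0^1\tau(x+sh)\cdot h\,\mathrm ds\ge\theta(x)\cdot h-r\eta(x),\qquad\eta=\frac r{2t}+\frac{\delta+4t\kappa}{r}.\tag{3.9}$$

This is trivial if $\kappa(x)>1$, so assume $\kappa(x)\le1$.

Let $\Gamma$ be the closed curve that follows the flow line from $x$ to $x+t\theta$, then goes straight to $x+h$, and then straight back to $x$. It lies in $\overline{B_t(x)}$. If $L\ge t$ is the length of the flow line, then $\Gamma$ has length at most $L+3t$. Its winding number $n_\Gamma$ vanishes outside this disk and has total variation at most $L+3t$. By the Sobolev inequality, $\|n_\Gamma\|_2\le L+3t$. Green's formula gives

$$\oint_\Gamma\tau=\int n_\Gamma\operatorname{curl}\tau\,\mathrm dy\le\kappa\,(L+3t).$$

The integral of $\tau$ along the flow line equals $L-\delta$. Along the first segment it is at least $-|t\theta-h|$. Therefore

$$\int_0^1\tau(x+sh)\cdot h\,\mathrm ds\ge(1-\kappa)L-3t\kappa-\delta-|t\theta-h|\ge t-|t\theta-h|-4t\kappa-\delta.$$

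Since $|t\theta-h|\le t-\theta\cdot h+|h|^2/(2t)$, the claim follows.

By Fubini's theorem, $\int_G\kappa^2\le\pi t^2M^2$. Together with (3.8), this gives $\int_G\eta\le C\Theta$.

*Integration over $G$.* For $|h|\le t$, the set $G+h$ lies in $O'$ and has the same measure as $G$. Hence, for every bounded function $\phi$ on $O'$,

$$\Big|\int_G\big(\phi(x+h)-\phi(x)\big)\,\mathrm dx\Big|\le2\|\phi\|_\infty|O\setminus G|.\tag{3.10}$$

Let $\tau_i^\pm(x)=\int_0^1\tau_i(x\pm sre_i)\,\mathrm ds$ for $i=1,2$. Taking $h=\pm re_i$ in (3.9), we find $\tau_i^+\ge\theta_i-\eta$ and $\tau_i^-\le\theta_i+\eta$. Thus

$$0\le\tau_i^+-\theta_i+\eta\le\tau_i^+-\tau_i^-+2\eta,$$

and (3.10) yields $\int_G|\tau_i^+-\theta_i|\le C\Theta$. We now expand a square and use (3.10), $|\tau|\le1$, and $|\theta|=1$:

$$\sum_{i=1}^2\int_G\int_0^1|\tau_i(x+sre_i)-\theta_i(x)|^2\,\mathrm ds\,\mathrm dx\le\int_G(|\tau|^2-1)+4|O\setminus G|+2\sum_{i=1}^2\int_G|\tau_i^+-\theta_i|\le C\Theta.$$

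This holds for $\tau^1$ and $\tau^2$ with the same $\theta$. The triangle inequality and one more use of (3.10) give $\int_G|\tau^1-\tau^2|^2\le C\Theta$. Let $\rho\to0$, and note that $O\setminus G$ contributes at most $4|O\setminus G|$. ∎

**Theorem 3.6.** *Let $d=2$, $f\in\mathcal T_\lambda$, and $R\ge\|f\|_2$. Put $\gamma_2=1/8$ and $\gamma_k=1/(6k)$ for $k\ge3$. There is a constant $C$, depending on $f,R,\Omega,k,\alpha,\lambda$, such that*

$$\|f-f'\|_{H^1(\Omega)^*}\le C\|S_\lambda f-S_\lambda f'\|_2^{\gamma_k}\qquad\text{whenever }\|f'\|_2\le R.$$

*Proof.* Let $u=S_\lambda f$ have the twisted optimal field $w\in\mathcal N$ and the certificate $z$. Let $u'=S_\lambda f'$ have an optimal field $w'$ and a certificate $z'$. By (2.7) for $f'$ and the minimality of $(u,w)$ for $J_f$,

$$a\Delta(z';u,w)(\Omega)\le J_{f'}(u,w)-J_{f'}(u',w')\le\int_\Omega(f-f')(u-u')\,\mathrm dx\le2R\|u-u'\|_2.$$

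Comparison with the pair $(0,0)$ gives $\|u-f\|_2\le R$ and $\|u'-f'\|_2\le R$. So $z$ and $z'$ satisfy the hypotheses of Lemma 3.5 with

$$\varepsilon=2R\|u-u'\|_2/a,\qquad M=R/a.$$

The case $\varepsilon=0$ is covered by Corollary 3.2 and the case $\varepsilon\ge1$ is trivial. Assume $0<\varepsilon<1$.

If $k=2$, then $\operatorname{curl}w$ is a nonzero constant. Take $O=\Omega$, $t=\varepsilon^{1/2}$, and $r=\varepsilon^{3/4}$. Since $\Omega$ is Lipschitz, $|\Omega\setminus G|\le Ct$, and we obtain $\|z-z'\|_2^2\le C\varepsilon^{1/4}$.

If $k\ge3$, then $\operatorname{curl}w$ is a nonzero polynomial of degree less than $k$. Factoring it along parallel lines, in a direction where its leading form does not vanish, shows that

$$|\{x\in\Omega\mid|\operatorname{curl}w|\le s\}|\le Cs^{1/k}\qquad\text{for }s>0.$$

Apply the lemma to the two sets $O^\pm=\{x\in\Omega\mid\pm\operatorname{curl}w>t\}$, with $\omega=t=\varepsilon^{1/3}$ and $r=t^{3/2}$. A point of $\Omega$ outside the corresponding sets $G^\pm$ lies within $2t$ of $\partial\Omega$ or satisfies $|\operatorname{curl}w|\le Ct$. Hence

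$$\|z-z'\|_2^2\le C(t^{1/k}+t^{1/2})\le C\varepsilon^{1/(3k)}.$$

In both cases $f-f'=u-u'-a\operatorname{div}(z-z')$, and $z-z'$ has zero normal trace. Thus $\|f-f'\|_{H^1(\Omega)^*}\le\|u-u'\|_2+a\|z-z'\|_2$, which gives the assertion. ∎

## 4. Open sets of recoverable data.

### 4.1. Arbitrary order.

For $f_0\in\mathrm{BV}(\Omega)$ we call a minimizer of $w\mapsto\|\nabla f_0-w\|_1$ over $\mathcal N$ a *median* of $\nabla f_0$, following [PV]. The medians are also the minimizers of $|Df_0-w|(\Omega)$ over $\mathcal N$. We consider two conditions.

**(H1)** Every median of $\nabla f_0$ is twisted.

**(H2)** If $w$ is a median, $z\perp\mathcal N$, $\|z\|_\infty\le1$, and $z\cdot(\nabla f_0-w)=|\nabla f_0-w|$ almost everywhere, then $\|z\|_*<1$.

**Proposition 4.1.** *Let $f_0\in\mathrm{BV}(\Omega)\cap L^2(\Omega)$ satisfy* (H1) *and* (H2). *Then there is $c>0$ such that*

$$0<\lambda\le c,\quad\|f-f_0\|_2^2\le c\lambda\quad\Longrightarrow\quad f\in\mathcal T_\lambda.\tag{4.1}$$

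*Proof.* Otherwise there are $\lambda_n\to0$ and $f_n\notin\mathcal T_{\lambda_n}$ with $\|f_n-f_0\|_2^2=o(\lambda_n)$. Put $a_n=\lambda_n\alpha_{k-1}$, and let $J_n$ be the functional of Lemma 2.2 for $f_n$, $a_n$, and $q=I_{\mathcal N}$.

Bounds on $\|u\|_2$ and $|Du-w|(\Omega)$ bound $w$ as a distribution, and hence in the finite-dimensional space $\mathcal N$. The direct method therefore gives a minimizer $(u_n,w_n)$ of $J_n$. It has a certificate $z_n$, and $z_n\perp\mathcal N$. For any median $\bar w$,

$$a_n|Du_n-w_n|(\Omega)+\tfrac12\|u_n-f_n\|_2^2\le a_n|Df_0-\bar w|(\Omega)+o(a_n).$$

Thus $u_n\to f_0$ in $L^2$. Along a subsequence, $w_n\to w$ in $\mathcal N$ and $z_n\overset{*}{\rightharpoonup}z$, where $z\perp\mathcal N$ and $\|z\|_\infty\le1$. By lower semicontinuity, $w$ is a median and $|Du_n-w_n|(\Omega)\to|Df_0-w|(\Omega)$. Identity (2.7) now gives

$$a_n\Delta(z_n;f_0,w)(\Omega)\le J_n(f_0,w)-J_n(u_n,w_n)\le o(a_n).$$

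Passing to the limit in the absolutely continuous part of $\Delta$, we obtain $z\cdot(\nabla f_0-w)=|\nabla f_0-w|$ almost everywhere.

By (H2) and (2.4), $\|z_n\|_*<1$ for large $n$. Since also $\int z_n\cdot w_n=0=Q(w_n)$, the field $z_n$ is a certificate for $q=Q$. Hence $u_n=S_{\lambda_n}f_n$, and $w_n$ is an optimal field for $u_n$. By (H1), $w$ is twisted, and so is $w_n$ for large $n$. This contradicts $f_n\notin\mathcal T_{\lambda_n}$. ∎

For arbitrary weights, both conditions can be produced by a fine texture of small amplitude.

**Theorem 4.2.** *For all $d,k\ge2$ and all positive weights, the following statements hold.*

1. *For every $\lambda>0$, the set $\mathcal T_\lambda$ has nonempty interior in $L^2(\Omega)$.*
2. *There is a dense $G_\delta$ subset of $L^d(\Omega)$, each element of which lies in the interior of $\mathcal T_\lambda$ for arbitrarily small values of $\lambda$.*

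*Proof.* We show that for every continuous $g$ on $\mathbb R^d$, the restriction of $g$ to $\Omega$ is a uniform limit of functions satisfying (H1) and (H2).

Fix a skew-symmetric matrix $A\neq0$. Divide $\mathbb R^d$ into cubes of side $1/n$, and divide each cube in the same way into four congruent slabs. Let $\sigma_n$ take the values $e_1,-e_1,e_2,-e_2$ on these four slabs. On the slab with center $x_0$ define

$$f_n(x)=g(x_0)+(Ax_0+\sigma_n(x_0))\cdot(x-x_0).$$

Then $f_n\in\mathrm{BV}(\Omega)\cap L^\infty(\Omega)$. Uniformly on $\Omega$, we have $f_n\to g$ and $\nabla f_n-Ax-\sigma_n\to0$. For each $w\in\mathcal N$ it follows that

$$\|\nabla f_n-w\|_1\to\int_\Omega j(w(x)-Ax)\,\mathrm dx,\qquad j(\xi)=\frac14\sum_{i=1}^2\big(|\xi-e_i|+|\xi+e_i|\big).$$

We have $j\ge1$, with equality only at $\xi=0$. So the limit functional has the unique minimizer $w(x)=Ax$. All these functionals are convex on a finite-dimensional space, and therefore any choice of medians $w_n$ of $\nabla f_n$ converges to this minimizer. This proves (H1) for large $n$.

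Moreover, $\nabla f_n-w_n-\sigma_n\to0$ uniformly. Any fields $z_n$ as in (H2) are equal to $(\nabla f_n-w_n)/|\nabla f_n-w_n|$ for large $n$, so $z_n-\sigma_n\to0$ uniformly. Since $\sigma_n\overset{*}{\rightharpoonup}0$, (2.4) gives $\|z_n\|_*\to0$. This proves (H2) for large $n$.

By Proposition 4.1, each such $f_n$ is an interior point of $\mathcal T_\lambda$ for all small $\lambda$. Homogeneity gives $\mathcal T_\lambda=\lambda\mathcal T_1$, and statement 1 follows. For statement 2, the sets $L^d(\Omega)\cap\bigcup_{\lambda<1/m}\operatorname{int}\mathcal T_\lambda$, $m\in\mathbb N$, are open and dense in $L^d(\Omega)$. Their intersection has the required property by Baire's theorem. ∎

For large higher-order weights no texture is needed.

**Theorem 4.3.** *Assume* (2.3). *Then every $f_0\in\mathrm{BV}(\Omega)\cap L^2(\Omega)$ satisfying* (H1) *has property* (4.1) *for some $c>0$. The set of functions satisfying* (H1) *is open in $\mathrm{BV}(\Omega)$, and its intersection with $\mathcal C^1(\overline\Omega)$ is dense in $W^{1,1}(\Omega)$.*

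*Proof.* Under (2.3), condition (H2) always holds, so the first assertion follows from Proposition 4.1. If $f_n\to f_0$ in the norm of BV, then medians of $\nabla f_n$ are bounded and accumulate only at medians of $\nabla f_0$. This gives openness.

For density, we start with $g=P+\delta\sum_ie^{x_i}$, where $P$ is a polynomial and $\delta>0$. Such functions are dense in $W^{1,1}(\Omega)$. We claim that $\nabla g$ has a unique median. If $w$ and $w+\xi$ are medians, then equality in the triangle inequality forces $\nabla g-w$ and $\xi$ to be linearly dependent almost everywhere. Thus, with suitable polynomials $P_i$,

$$(\delta e^{x_i}+P_i)\,\xi_j=(\delta e^{x_j}+P_j)\,\xi_i\qquad\text{for }i\ne j.$$

The functions $1,e^{x_i},e^{x_j}$ are linearly independent over the polynomials, so $\xi=0$.

Call this median $\bar w$. If it is twisted, then $g$ satisfies (H1). Otherwise fix a skew-symmetric $A\neq0$. By Alberti's theorem [Al, Theorem 1], there are $\psi_n\in\mathcal C^1_0(\Omega)$ such that $\nabla\psi_n(x)=Ax$ outside a set of measure at most $1/n$, and $\|\psi_n\|_{W^{1,1}}\le C$ independently of $n$.

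Fix $\varepsilon>0$. The convex functions

$$w\mapsto\|\nabla g+\varepsilon\nabla\psi_n-w\|_1-\|\nabla g+\varepsilon\nabla\psi_n\|_1$$

on $\mathcal N$ differ by at most $2\|w\|_\infty/n$ from $\|\nabla g+\varepsilon Ax-w\|_1-\|\nabla g+\varepsilon Ax\|_1$. The latter function has the unique minimizer $\bar w+\varepsilon Ax$, which is twisted. Hence $g+\varepsilon\psi_n$ satisfies (H1) for large $n$. Its distance from $g$ in $W^{1,1}$ is at most $C\varepsilon$. ∎

Condition (4.1) is eventually satisfied under the usual parameter choice $\lambda\to0$, $\delta^2/\lambda\to0$ for noise level $\delta$. It places no restriction on the form of the noise.

### 4.2. Second-order total generalized variation.

Now let $k=2$. Then $\mathcal N$ is the space of rigid displacements $Ax+p$, with $A$ skew-symmetric. Such a field is twisted exactly when it is not constant.

**Example 4.4.** Let $\Omega=\,]{-L},L[\,\times\,]{-1},1[$ with $L>1$, and let $f_0(x)=x_1x_2$. If a constant $p$ were a median of $\nabla f_0=(x_2,x_1)$, then $-p$ would be one by symmetry, and $0$ would be one by convexity. However,

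$$\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\int_\Omega|\nabla f_0-sx^\perp|\,\mathrm dx=-\int_\Omega\frac{x_1^2-x_2^2}{|x|}\,\mathrm dx<0.$$

Indeed, the last integral vanishes over the central square, and its integrand is positive elsewhere. So (H1) holds. Under (2.3), and for $\lambda\le c$, every noise $n$ with $\|n\|_2^2\le c\lambda$ can be recovered exactly from $S_\lambda(f_0+n)$.

We now show that recovery fails whenever the optimal field is constant. The existence of a flat zone in the following proof uses known level set arguments for total variation; see [J, CDPP, BIM]. We include them because we need the zone to be open, and because the certificate must then be modified subject to moment conditions.

**Proposition 4.5.** *Let $\mathcal W$ be a linear space of rigid displacements and let $f\in L^d(\Omega)$. Suppose that $(u,p)$ minimizes $J_f$ for $q=I_{\mathcal W}$ and that $p$ is constant. Then $u$ is affine on a nonempty open set. Moreover, the set of $f'\in L^d(\Omega)$ for which $(u,p)$ minimizes $J_{f'}$ is infinite-dimensional.*

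*Proof.* Let $z\perp\mathcal W$ be a certificate. Subtract from $u$ and $f$ the same affine function with gradient $p$, and call the results $\tilde u$ and $\tilde f$. Choose its constant term so that $\{\tilde u>0\}$ has positive measure. Put

$$g=-\operatorname{div}z=(\tilde f-\tilde u)/a.$$

Then $\int_\Omega g=0$. By (2.5), $|D\tilde u|(\Omega)=\int_\Omega g\tilde u$, and $\int_Eg\le\operatorname{Per}(E;\Omega)$ for every set $E$ of finite perimeter. The coarea formula shows that equality holds for $E_t=\{\tilde u>t\}$ for almost every $t$.

*A flat zone.* For almost every $t>0$,

$$\operatorname{Per}(E_t;\Omega)=\int_{E_t}g\le a^{-1}\|\tilde f\|_{L^d(E_t)}|E_t|^{1-1/d}.$$

By the relative isoperimetric inequality and the absolute continuity of $\int|\tilde f|^d$, there is $m_0>0$ such that $|E_t|=0$ or $|E_t|\ge m_0$ for these $t$. Hence $H=\operatorname{ess\,sup}\tilde u$ is finite, and $F=\{\tilde u=H\}$ has measure at least $m_0$. Letting $t\uparrow H$ and using lower semicontinuity, we get

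$$\operatorname{Per}(F;\Omega)=\int_Fg\,\mathrm dx.\tag{4.2}$$

Let $x\in\Omega$ be a point of density one of $F$. Write $B_r=B_r(x)$ and $m(r)=|B_r\setminus F|$. We compare (4.2) with the inequality for $F\cup B_r$ and use $g\ge(\tilde f-H)/a$. For almost every small $r$, this gives

$$\operatorname{Per}(B_r\setminus F)=\operatorname{Per}(F;B_r)+m'(r)\le2m'(r)+a^{-1}\|\tilde f-H\|_{L^d(B_r)}\,m(r)^{1-1/d}.$$

The isoperimetric inequality then yields $m'\ge c\,m^{1-1/d}$ for almost every small $r$. If $m$ were positive for all $r>0$, we would obtain $m(r)\ge c'r^d$, contrary to the choice of $x$. So $F$ agrees up to a null set with a nonempty open set $O$, and $u$ is affine on $O$.

*A certificate of length less than one.* We claim that

$$\int_O(|\xi|-z\cdot\xi)\,\mathrm dx>0\qquad\text{for all }\xi\in\mathcal W\setminus\{0\}.\tag{4.3}$$

Otherwise $z=\xi/|\xi|$ almost everywhere in $O$ for some such $\xi$, and $g=0$ there by (3.7). Then (4.2) forces $F=\Omega$ up to a null set. This gives $\int_\Omega z\cdot\xi=\int_\Omega|\xi|>0$, contradicting $z\perp\mathcal W$.

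By (4.3) and compactness of the unit sphere of $\mathcal W$, there is a nonzero $\chi\in\mathcal C_{\rm c}^\infty(O)$ with $0\le\chi\le1$ such that $\int\chi z\cdot\xi<\int\chi|\xi|$ for all $\xi\in\mathcal W\setminus\{0\}$. Consider the functionals $\xi\mapsto\int\chi\zeta\cdot\xi$ with $\zeta\in\mathcal C_{\rm c}^\infty(O,\mathbb R^d)$ and $\|\zeta\|_\infty<1$. They form a convex subset of the finite-dimensional space $\mathcal W^*$, with support function $\int\chi|\xi|$. The functional $\xi\mapsto\int\chi z\cdot\xi$ therefore lies in the interior of this set and is represented by some such $\zeta_0$. The field

$$z_1=(1-\chi)z+\chi\zeta_0$$

belongs to $\mathcal Z$, is orthogonal to $\mathcal W$, and satisfies $\|z_1\|_{L^\infty(B)}<1$ on some ball $B\subset O$.

Finally, let $z'=z_1+\zeta$, where $\zeta\in\mathcal C^\infty_{\rm c}(B,\mathbb R^d)$ is orthogonal to $\mathcal W$ and small in $L^\infty$. Then $z'\in\mathcal Z$ and $z'\perp\mathcal W$. The difference $z'-z$ has compact support in $O$, where $\tilde u=H$, so (2.5) gives $\Delta(z';\tilde u,0)=0$. Thus $z'$ is a certificate for $(u,p)$ and the datum

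$$f'=f-a\operatorname{div}(z'-z).$$

This datum lies in $L^d(\Omega)$, because $\operatorname{div}z=(H-\tilde f)/a$ on $O$. The divergences of the admissible fields $\zeta$ span an infinite-dimensional space. ∎

We can now compare TGV with the two variants discussed in [BKP, Remark 3.10]. The nonsymmetric variant is

$$\neg\mathrm{symTGV}^2_\alpha(u)=\min_{w\in\mathrm{BV}(\Omega,\mathbb R^d)}\alpha_1|Du-w|(\Omega)+\alpha_0|Dw|(\Omega).$$

The infimal convolution of [CL] is the same minimum restricted to gradient fields $w$.

**Theorem 4.6.** *Let $k=2$, $\alpha_0>C_0\alpha_1$, $\lambda>0$, and $f\in L^d(\Omega)$.*

1. *If $f\in\mathcal T_\lambda$, then $\{f'\in L^d(\Omega)\mid S_\lambda f'=S_\lambda f\}=\{f\}$. If $f\notin\mathcal T_\lambda$, this set is infinite-dimensional.*
2. *If $\mathcal R$ in* (1.1) *is the total variation, $\neg\mathrm{symTGV}^2_\alpha$, or the infimal convolution, then the set of $L^d$ data with the same output as $f$ is infinite-dimensional.*

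*Proof.* The first part of statement 1 is Corollary 3.2. Under (2.3) all optimal fields lie in $\mathcal N$, so TGV denoising is the problem with $q=I_{\mathcal N}$. If $f\notin\mathcal T_\lambda$, the optimal fields of $S_\lambda f$ are constant, and Proposition 4.5 applies with $\mathcal W=\mathcal N$.

By the choice of $C_0$, both variants in statement 2 equal $\alpha_1\min_{p\in\mathbb R^d}|Du-p|(\Omega)$. For them we apply Proposition 4.5 with $\mathcal W$ the space of constant fields. For total variation we apply it with $\mathcal W=\{0\}$. ∎

## 5. Conclusions.

Among $L^d$ data, TGV denoising retains the datum on every open set where an optimal field has a nonsymmetric gradient almost everywhere. For all orders $k\ge2$ and all weights, this happens throughout the domain for an open set of data. In the plane the recovery is conditionally Hölder stable in $H^1(\Omega)^*$. At second order with large $\alpha_0/\alpha_1$, the use of symmetric tensors separates a model that is injective on open sets from models that determine no datum at all.

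The results concern the continuous model, and we do not claim that the exponents $\gamma_k$ are optimal. For small higher-order weights, our open sets are built around finely textured images. It remains open how large the recoverable region is for a piecewise smooth image in that regime, and whether a Hölder estimate holds for $d\ge3$.
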